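# Optimal Risk Bounds for the Gibbs Classifier and the Bayes Point via Convex Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three classical Bayesian rules for linear classification: the Gibbs classifier, which is a random element of the version space, the Bayes vote, and the Bayes point. Their error is known to be of order $d/n$ when the target is drawn from the prior or the data are Gaussian. For a fixed target and an arbitrary distribution, existing bounds either lose a logarithmic factor or depend on the margin. We prove that, for every log-concave prior of full support on $\mathbb R^d$, all three rules have error $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. They are therefore optimal PAC learners.

The result needs only that each observation imposes a convex constraint on the parameter. It thus covers multiclass and structured prediction, with no dependence on the number of labels, even where uniform convergence fails. It is false for general priors. Our main tool is a volume inequality for randomly thinned families of convex sets, derived from Helly's theorem and the functional Santaló and Bourgain–Milman inequalities.

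## 1 Introduction

A natural way to learn from noiseless data is to pick a consistent hypothesis at random. Suppose we observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, where $Y\langle\theta^\star,X\rangle>0$ almost surely for some unknown $\theta^\star$. The *version space* $K$ is the set of vectors that classify the sample correctly. Given a prior $\mu$, for example the standard Gaussian, let $\rho=\mu(\cdot\mid K)$. The *Gibbs classifier* predicts with one draw $\widehat\theta\sim\rho$. The *Bayes vote* predicts the label that is most likely under $\rho$. The *Bayes point* predicts with the mean of $\rho$.

These rules are well understood under favorable assumptions. For Gaussian data, calculations from statistical physics give errors of order $d/n$ (Opper and Haussler, 1991; Seung, Sompolinsky and Tishby, 1992). Haussler, Kearns and Schapire (1994) proved the same order for the Gibbs classifier and the vote under every distribution of $X$, on average over a target drawn from $\mu$. For a fixed target, the best general guarantee we know of is
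$$
\operatorname{err}(\widehat\theta)=O\left(\frac{\min\{d\log(n/d),\ \log(1/\mu(K))\}+\log(1/\delta)}{n}\right).\tag{1}
$$
The first term in the minimum comes from VC theory, and the second from PAC-Bayesian analysis (McAllester, 1999; Herbrich, Graepel and Campbell, 2001). Neither argument can give the optimal rate. Some consistent halfspaces do have error of order $d\log(n/d)/n$ (Kontorovich and Larsen, 2026), and without a margin $\mu(K)$ can be arbitrarily small.

To our knowledge, it has remained open whether the Bayesian rules attain the minimax rate $(d+\log(1/\delta))/n$ for all targets and distributions. We show that they do. For every log-concave prior of full support,
$$
\mathbb E\operatorname{err}(\widehat\theta)\le\frac{2d}{n+1},\qquad\text{and}\qquad \operatorname{err}(\widehat\theta)\le\frac{3d+2\log(1/\delta)}{n}\ \text{ with probability at least }1-\delta.\tag{2}
$$
By the lower bound of Ehrenfeucht, Haussler, Kearns and Valiant (1989), no learner improves on this by more than a constant factor. The second bound extends, with $6d$ in place of $3d$, to linear predictors over any finite label set.

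> For two labels, the gain over (1) is a logarithmic factor. For many labels it is unbounded. Already in dimension three and for any $n$, the version space may contain predictors with error $1/2$, and an unsuitable prior will select them. Under a log-concave prior this happens with probability exponentially small in $n$.

### 1.1 Main contributions and outline

- In Section 2, we prove the optimal bound for arbitrary convex constraints (Theorem 1) and transfer it to the Bayes vote and the Bayes point (Corollary 5). We then show that it fails for finite mixtures of Gaussian priors (Proposition 6).
- In Section 3, we allow training errors. For exponential weights at any temperature, we replace the Kullback–Leibler term of PAC-Bayesian bounds by $O(d\log(2+j/d))$, where $j$ is the number of training errors (Theorem 7).
- In Section 4, we give a separate elementary argument for halfspaces, which yields the constants in (2).
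- Sections 5 and 6 discuss computation and the remaining questions.

### 1.2 Review of related literature

The closest earlier result is the average-case bound of Haussler, Kearns and Schapire (1994). It allows any prior and any VC class, but the target must follow the prior. We restrict the prior and allow every target. The Bayes point was developed by Watkin (1993), Ruján (1997), and Herbrich, Graepel and Campbell (2001). Gilad-Bachrach, Navot and Tishby (2004) analyzed it through Grünbaum's inequality and proved a margin-dependent mistake bound. We use Grünbaum's inequality in the same way. Balcan and Long (2013) obtain the optimal rate when the *data* are log-concave. Our assumption concerns only the prior, which the learner chooses.

The optimal rate is known for other algorithms, including majority votes over subsamples (Hanneke, 2016; Larsen, 2023) and the support vector machine (Bousquet, Hanneke, Moran and Zhivotovskiy, 2020). For random convex constraints, it is attained by minimizing a fixed convex objective (Calafiore and Campi, 2005; Campi and Garatti, 2008). Daniely and Shalev-Shwartz (2014) showed that, for multiclass linear prediction, a compression-based learner avoids a dependence on the number of labels that some consistent learners suffer. Hanneke, Mehalel and Moran (2026) use compression to remove the dependence on output length in autoregressive learning.

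Compression arguments require the output to be determined by a few observations, whereas a posterior can depend on all of them. The quantitative Helly theorem selects $2d$ constraints that determine the volume of an intersection up to a factor $d^{O(d)}$, and this order is unavoidable (Bárány, Katchalski and Pach, 1982; Naszódi, 2016). Our Lemma 4 keeps a random fraction of the constraints and loses only $e^{O(d)}$. The way we apply it follows the random sampling method of Clarkson and Shor (1989).

**Notation and setup.** Logarithms are natural and $[n]=\{1,\dots,n\}$. The conjugate of $U:\mathbb R^d\to(-\infty,\infty]$ is $U^*(y)=\sup_\theta\{\langle y,\theta\rangle-U(\theta)\}$. A prior $\mu$ is *log-concave* if it has a density $f=e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex.

The observations $z_1,\dots,z_n$ are independent with law $P$. Each observation $z$ determines a convex set $C_z\subseteq\mathbb R^d$ of parameters that are correct on it, and $\{(z,\theta):\theta\in C_z\}$ is measurable. We write $\operatorname{err}(\theta)=P\{z:\theta\notin C_z\}$. For $I\subseteq[n]$, put
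$$
K_I=\bigcap_{i\in I}C_{z_i},\qquad Z_I=\mu(K_I),\qquad h_I=\begin{cases}1/Z_I,&Z_I>0,\\0,&Z_I=0,\end{cases}
$$
with $K_\emptyset=\mathbb R^d$. When $Z_{[n]}>0$, the posterior is $\rho=\mu(\cdot\mid K_{[n]})$ and $\widehat\theta\sim\rho$. Probabilities are over both the sample and the draw. There are three main examples.

1. *Halfspaces:* $C_{(x,y)}=\{\theta:y\langle\theta,x\rangle>0\}$.
2. *Multiclass and structured prediction:* for a finite label set and a feature map $\Psi$, let $C_{(x,y)}=\{\theta:\langle\theta,\Psi(x,y)-\Psi(x,y')\rangle>0\text{ for all }y'\ne y\}$.
3. *Greedy autoregressive decoding:* $z$ is a prompt with its finite output sequence, and $C_z$ is an intersection of sets of the second type, one for each token.

Ties count as errors, so these sets are open. Hence $Z_{[n]}>0$ almost surely whenever some $\theta^\star$ has zero error and $f$ is positive everywhere. The sets are also cones, so the standard Gaussian prior gives the same classifiers as the uniform prior on the sphere.

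## 2 Sampling from Convex Version Spaces

The following theorem is our main result.

**Theorem 1.** *Let $\mu$ be a log-concave prior on $\mathbb R^d$ and let $P$ be arbitrary. For all $s\in(0,1)$ and $\varepsilon\in[0,1]$,*
$$
\mathbb P\big(Z_{[n]}>0\text{ and }\operatorname{err}(\widehat\theta)\ge\varepsilon\big)\le(2/s)^{2d}\big(1-(1-s)\varepsilon\big)^n.\tag{3}
$$
*In particular, if $Z_{[n]}>0$ almost surely, then with probability at least $1-\delta$,*
$$
\operatorname{err}(\widehat\theta)\le\frac{6d+2\log(1/\delta)}{n}.
$$

The bound involves neither the mass of the version space nor the location and scale of the prior. It also does not depend on the complexity of the sets $C_z$, and so is free of the number of labels and the output length.

The proof compares the version space with that of a random subsample. Up to a factor $4^d$, the reciprocal $1/Z_I$ is an integral whose integrand depends only on the values of two convex programs over $K_I$. Each value is determined by $d$ constraints, and these survive subsampling with probability at least $s^d$. The relevant constraints vary from point to point of the integral, which is harmless by linearity of expectation.

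### 2.1 Background on volume and duality

We use the following result from convex geometry.

**Theorem 2 (Functional Santaló and Bourgain–Milman inequalities).** *If $G:\mathbb R^d\to(-\infty,\infty]$ is even and convex, and $0<\int e^{-G}<\infty$, then*
$$
\pi^d\le\int e^{-G}\int e^{-G^*}\le(2\pi)^d.
$$

The upper bound is due to Ball; see Artstein-Avidan, Klartag and Milman (2004). Klartag and Milman (2005) proved the lower bound with an unspecified absolute constant in place of $\pi$, and the value $\pi$ is due to Berndtsson (2021). This value affects only our numerical constants.

Version spaces are not symmetric, so we need a form of Theorem 2 that requires no choice of center.

**Lemma 3.** *Let $U:\mathbb R^d\to(-\infty,\infty]$ be convex with $0<\int e^{-U}<\infty$, and let $W(y)=\frac12(U^*(y)+U^*(-y))$. Then*
$$
(\pi/2)^d\le\int e^{-U}\int e^{-W}\le(2\pi)^d.
$$

**Proof.** The function $g=e^{-U}$ is bounded, since it is log-concave with a finite positive integral. Define
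$$
G(x)=\inf\left\{\tfrac12U(a)+\tfrac12U(b):a-b=2x\right\}.
$$
Then $G$ is even, convex and bounded below, and
$$
G^*(y)=\sup_{a,b}\tfrac12\big(\langle y,a\rangle-U(a)+\langle-y,b\rangle-U(b)\big)=W(y).
$$
By Theorem 2, it suffices to prove
$$
\int g\le\int e^{-G}\le2^d\int g.
$$
The left inequality is the Prékopa–Leindler inequality applied to $g(\cdot)$ and $g(-\,\cdot)$. The right one is due to Colesanti (2006), and we recall its proof. If $a-b=2x$, log-concavity gives, for every $u$,
$$
g\left(\tfrac{a+u}2\right)g\left(\tfrac{b+u}2\right)\ge\sqrt{g(a)g(b)}\;g(u).
$$
Integrating over $u$ and taking the supremum over $a,b$, we obtain
$$
2^d\int g(v+x)g(v)\,dv\ge e^{-G(x)}\int g.
$$
Integration over $x$ completes the proof. ∎

### 2.2 The thinning inequality

In the next lemma the observations are fixed, and only the subset $R$ is random.

**Lemma 4.** *Let $\mu$ be log-concave, and let $R\subseteq[n]$ contain each index independently with probability $s$. Then*
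$$
h_{[n]}\le(2/s)^{2d}\,\mathbb E_R\,h_R.
$$

**Proof.** We may assume $Z_{[n]}>0$, so that $0<Z_I\le1$ for all $I$. Let $U_I$ equal $V$ on $K_I$ and $+\infty$ elsewhere. Then $Z_I=\int e^{-U_I}$ and
$$
U_I^*(y)=\sup_{\theta\in K_I}\{\langle y,\theta\rangle-V(\theta)\}.
$$
This value can only decrease when $I$ grows.

We claim that for every $y$ there is a set $B(y)\subseteq[n]$ with
$$
|B(y)|\le d\qquad\text{and}\qquad U^*_{B(y)}(y)=U^*_{[n]}(y).
$$
If $U^*_{[n]}(y)=\infty$, take $B(y)=\emptyset$. Otherwise, the convex set
$$
D=\{\theta:\langle y,\theta\rangle-V(\theta)>U^*_{[n]}(y)\}
$$
is disjoint from $K_{[n]}$. By Helly's theorem, at most $d+1$ of the sets $D,C_{z_1},\dots,C_{z_n}$ already have empty intersection. One of them is $D$, because $K_{[n]}\ne\emptyset$. The indices of the others form the required set $B(y)$.

Put $W_I(y)=\frac12(U_I^*(y)+U_I^*(-y))$. With probability at least $s^{2d}$, the set $R$ contains $B(y)\cup B(-y)$, and then $W_R(y)=W_{[n]}(y)$. Thus $\mathbb E_R\,e^{-W_R(y)}\ge s^{2d}e^{-W_{[n]}(y)}$ for every $y$. We now apply the upper bound of Lemma 3 to $U_R$ and the lower bound to $U_{[n]}$:
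$$
\mathbb E_R\frac1{Z_R}\ge\frac{\mathbb E_R\int e^{-W_R}}{(2\pi)^d}\ge\frac{s^{2d}\int e^{-W_{[n]}}}{(2\pi)^d}\ge\frac{s^{2d}}{4^d\,Z_{[n]}}.\qquad∎
$$

**Proof of Theorem 1.** Take $R$ as in Lemma 4, independent of the sample, and let $E=\{\theta:\operatorname{err}(\theta)\ge\varepsilon\}$. By Fubini's theorem, the probability in (3) equals
$$
\int_E\mathbb E\big[h_{[n]}\mathbf 1\{\theta\in K_{[n]}\}\big]\mu(d\theta)\le(2/s)^{2d}\int_E\mathbb E\big[h_R\mathbf 1\{\theta\in K_{[n]}\}\big]\mu(d\theta),
$$
where the inequality is Lemma 4. Condition on $R$ and $(z_i)_{i\in R}$, which determine $h_R$ and $K_R$. A fixed $\theta\in E$ satisfies all the remaining constraints with probability at most $(1-\varepsilon)^{n-|R|}$. The last integral is therefore at most
$$
\mathbb E\big[h_RZ_R(1-\varepsilon)^{n-|R|}\big]\le\mathbb E(1-\varepsilon)^{n-|R|}=\big(1-(1-s)\varepsilon\big)^n.
$$
This proves (3). For $s=1/2$, its right-hand side is at most $16^de^{-n\varepsilon/2}$. The second claim follows because $2\log16<6$. ∎

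### 2.3 The Bayes vote and the Bayes point

The Bayes point is $\bar\theta=\int\theta\,\rho(d\theta)$. In a classification problem, the sets $C_{(x,y)}$ are disjoint for each fixed $x$, and the Bayes vote predicts a label $y$ that maximizes $\rho(C_{(x,y)})$.

**Corollary 5.** *Let $\mu$ be log-concave and suppose that $Z_{[n]}>0$ almost surely. Put $\varepsilon_n=(8d+2\log(1/\delta))/n$. With probability at least $1-\delta$ over the sample, $\int\operatorname{err}\,d\rho\le\varepsilon_n$, the Bayes vote has error at most $2\varepsilon_n$, and $\operatorname{err}(\bar\theta)\le e\,\varepsilon_n$.*

**Proof.** Let $\xi=\frac n2\operatorname{err}(\widehat\theta)-d\log16$, and let $\bar\xi$ be its conditional expectation given the sample. Theorem 1 gives $\mathbb P(\xi\ge t)\le e^{-t}$ for $t\ge0$. For $t=\log(1/\delta)$, the Markov and Jensen inequalities yield
$$
\mathbb P(\bar\xi\ge t+1)\le\mathbb E(\bar\xi-t)_+\le\mathbb E(\xi-t)_+\le\delta.
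$$
The first claim follows because $2d\log16+2\le8d$.

By Fubini's theorem, $\int\operatorname{err}\,d\rho=\int\rho(C_z^c)\,P(dz)$. If the vote errs on $z$, then $\rho(C_z^c)\ge1/2$, which gives the second claim.

If $\bar\theta\notin C_z$, some open halfspace with $\bar\theta$ on its boundary is disjoint from $C_z$. Grünbaum's inequality for log-concave densities states that a halfspace whose boundary contains the mean has probability at least $1/e$ (see Lovász and Vempala, 2007). Hence $\rho(C_z^c)\ge1/e$, which gives the third claim. ∎

### 2.4 Separation between log-concave and general priors

If $\mu$ is a mixture of $M$ log-concave priors, its posterior is a convex combination of their posteriors. Then (3) holds with an extra factor $M$, which adds $2\log(M)/n$ to the error bound. We now show that mixtures can indeed be worse. The first construction is a coupon collector argument of the kind used by Kontorovich and Larsen (2026). The second adapts the examples of Daniely and Shalev-Shwartz (2014).

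**Proposition 6.** *In each case below, there are a distribution admitting a parameter of zero error and a prior that is a finite mixture of Gaussians for which the stated bound holds.*

*(i) For halfspaces in dimension $d=3r$ and any $n\ge d$, we have $\mathbb E\operatorname{err}(\widehat\theta)\ge d\log(3n/d)/(100n)$.*

*(ii) For any $n\ge1$ and a suitable multiclass problem in dimension three, we have $\mathbb E\operatorname{err}(\widehat\theta)\ge1/5$.*

**Proof.** For $k\ge3$ and $j\in[k]$, let $\alpha_j=2\pi j/k$ and
$$
x_j=(\cos\alpha_j,\sin\alpha_j,1),\qquad v_j=(-\cos\alpha_j,-\sin\alpha_j,\cos(\pi/k)),\qquad v_0=(0,0,1).
$$
Then $\langle v_j,x_l\rangle$ is negative if $j=l$ and positive otherwise. Let $\nu$ be uniform on $\{v_0,\dots,v_k\}$. We first work with atomic priors.

(i) Split $\mathbb R^d$ into $r$ orthogonal blocks, and place $x_1,\dots,x_k$ in each block with label $+1$. Let $P$ be uniform on these $rk$ points and let $\mu=\nu^{\otimes r}$. The parameter $(v_0,\dots,v_0)$ has zero error. Put $t=n/r\ge3$ and $k=\lceil4t/\log t\rceil$.

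A given point is absent from the sample with probability $q=(1-1/(rk))^n\ge e^{-2t/k}\ge t^{-1/2}$, so $kq\ge1$. Two given points are both absent with probability at most $q^2$. By the second moment method, a given block has an absent point with probability at least $kq/(1+kq)\ge1/2$.

In each block, the posterior is uniform on $v_0$ and those $v_j$ for which $x_j$ is absent. So the draw misclassifies a point of that block with probability at least $1/4$. Consequently,
$$
\mathbb E\operatorname{err}(\widehat\theta)\ge\frac1{4k}\ge\frac{\log t}{20t}=\frac{d\log(3n/d)}{60n}.
$$

(ii) Let $k=2^{n+1}$ and $\mu=\nu$. An instance is a uniformly random set $A\subseteq[k]$. The labels are $0,\dots,k$, and the correct one is always $0$. Put $\Psi(A,0)=0$, $\Psi(A,j)=-x_j$ for $j\in A$, and $\Psi(A,j)=-v_0$ for $j\in[k]\setminus A$.

The vector $v_0$ has zero error. For $j\ge1$, the vector $v_j$ errs exactly when $j\in A$, so its error is $1/2$. These $k$ vectors belong to the version space independently, each with probability $2^{-n}$. Hence $\mathbb E\operatorname{err}(\widehat\theta)\ge(1-e^{-2})/4>1/5$.

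Finally, convolve either prior with $\mathcal N(0,\sigma^2I_d)$. There are finitely many possible samples, no atom lies on the boundary of a constraint, and every version space contains an atom. The expected error therefore converges to its atomic value as $\sigma\to0$, and a small $\sigma$ gives both claims. ∎

## 3 Exponential Weights with Training Errors

We now drop consistency. Let $J(\theta)=\{i:\theta\notin C_{z_i}\}$ be the set of training errors of $\theta$, and consider a draw
$$
\widetilde\theta\sim\widetilde\rho,\qquad\widetilde\rho(d\theta)\propto\varphi(|J(\theta)|)\,\mu(d\theta).
$$
Here $\varphi$ is any nonnegative nonincreasing function with a positive normalizing integral, and it may depend on the sample. The choice $\varphi(j)=e^{-\eta j}$ gives exponential weights, including a temperature tuned on the same data.

**Theorem 7.** *Let $\mu$ be log-concave and let $P$ be arbitrary. For every integer $j\ge0$, $s\in(0,1)$ and $\varepsilon\in[0,1]$,*
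$$
\mathbb P\big(|J(\widetilde\theta)|\le j,\ \operatorname{err}(\widetilde\theta)\ge\varepsilon\big)\le\frac{(2/s)^{2d}}{(1-s)^j}\,\mathbb P\big(\operatorname{Bin}(n,(1-s)\varepsilon)\le j\big).\tag{4}
$$
*Moreover, put $L_j=5d\log(4+2j/d)+\log(1/\delta)$. With probability at least $1-\delta$, for $j=|J(\widetilde\theta)|$,*
$$
\operatorname{err}(\widetilde\theta)\le\frac{j+3\sqrt{jL_j}+5L_j}{n}.\tag{5}
$$

In particular, the optimal rate persists as long as the draw makes $O(d)$ training errors. Inequality (4) is a counterpart, for posterior sampling, of the bound of Campi and Garatti (2011) for optimization with discarded constraints.

**Proof.** If $J(\theta)=J$, then every parameter in $K_{[n]\setminus J}$ has weight at least $\varphi(|J|)$. The normalizing integral is thus at least $\varphi(|J|)Z_{[n]\setminus J}$. Sets $J$ with $Z_{[n]\setminus J}=0$ occur only on a $\mu$-null set of parameters. Hence, for $\mu$-almost every $\theta$,
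$$
\frac{d\widetilde\rho}{d\mu}(\theta)\le h_{[n]\setminus J(\theta)}.
$$
Apply Lemma 4 to the constraints outside $J(\theta)$. Their thinning has the law of $R$ conditioned on $R\cap J(\theta)=\emptyset$, that is, on $\theta\in K_R$. This gives
$$
\frac{d\widetilde\rho}{d\mu}(\theta)\le\frac{(2/s)^{2d}}{(1-s)^{|J(\theta)|}}\,\mathbb E_R\big[h_R\mathbf 1\{\theta\in K_R\}\big].
$$
Condition on $R$ and $(z_i)_{i\in R}$. A fixed $\theta$ with $\operatorname{err}(\theta)\ge\varepsilon$ satisfies $|J(\theta)|\le j$ with probability at most $\mathbb P(\operatorname{Bin}(n-|R|,\varepsilon)\le j\mid R)$. Integrate over $\theta$, use $h_RZ_R\le1$, and average over $R$. Since $n-|R|\sim\operatorname{Bin}(n,1-s)$, we obtain (4).

For (5), fix $j$ and let $\varepsilon$ be the right-hand side of (5), which we may assume is at most one. Take $s=d/(2d+j)$. Then $(1-s)^{-j}\le e^d$, so the prefactor in (4) is at most $(4+2j/d)^{3d}$. Since $1-s\ge1/2$, $(1-s)(j+d)\ge j$ and $L_j\ge d$, the binomial mean satisfies
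$$
m=n(1-s)\varepsilon\ge j+\sqrt{2jL_j}+2L_j.
$$
By Chernoff's bound, the binomial probability is at most $e^{-(m-j)^2/(2m)}\le e^{-L_j}$. The right-hand side of (4) is therefore at most $\delta(4+2j/d)^{-2d}\le\delta/(j+2)^2$. Summing over $j\ge0$ proves (5). ∎

## 4 A Leave-One-Out Inequality for Halfspaces

For binary classification there is a direct argument that avoids Theorem 2 and gives better constants. It shows that the average-case bound $2d/(n+1)$ of Haussler, Kearns and Schapire (1994) holds for each individual target.

**Theorem 8.** *Let $\mu$ be log-concave and let every $C_z$ be a halfspace. Whenever $Z_{[n]}>0$,*
$$
\sum_{i=1}^n\left(1-\frac{Z_{[n]}}{Z_{[n]\setminus\{i\}}}\right)\le2d.\tag{6}
$$
*If the version space has positive mass almost surely for every sample size, then both bounds in (2) hold.*

The constant in (6) is sharp. To see this, take the $2d$ halfspaces that define a cube, and a Gaussian prior whose variance tends to infinity.

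**Proof.** Write $K=K_{[n]}$ and $Z=Z_{[n]}$, and let $p_i$ be the $i$-th summand in (6). Translate the parameter space so that the mean of $\rho$ is $0$. This point is interior to $K\cap\{f>0\}$. Thus $f(0)>0$, and up to null sets $C_{z_i}=\{\theta:\langle a_i,\theta\rangle\le1\}$.

*Step 1: the mass gained by dilation.* For $t>1$, define
$$
E_i(t)=\{\theta\in K_{[n]\setminus\{i\}}:1<\langle a_i,\theta\rangle\le t\}.
$$
These sets are disjoint and lie in $tK\setminus K$. Log-concavity gives $f(t\theta)\le f(\theta)(f(\theta)/f(0))^{t-1}$, so
$$
\sum_{i=1}^n\frac{\mu(E_i(t))}{Z}\le\frac{\mu(tK)}Z-1\le t^d\int\left(\frac{f}{f(0)}\right)^{t-1}d\rho-1.
$$
Divide by $t-1$ and let $t\downarrow1$. Since $f$ is bounded, monotone convergence shows that the right-hand side tends to $d+\int\log(f/f(0))\,d\rho$. By Jensen's inequality this is at most $d$. Therefore
$$
\sum_{i:\,p_i>0}A_i\le d,\qquad\text{where}\quad A_i=\lim_{t\downarrow1}\frac{\mu(E_i(t))}{(t-1)Z}.\tag{7}
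$$
The next step shows that these limits exist.

*Step 2: a one-dimensional comparison.* Fix $i$ with $p_i>0$. Let $q$ be the density of $\langle a_i,\theta\rangle$ under $\mu(\cdot\mid K_{[n]\setminus\{i\}})$, and let $Q(u)=\int_u^\infty q$. By Prékopa's theorem, both functions are log-concave. Since $Q(1)=p_i\in(0,1)$, the density $q$ is continuous at $1$, and $A_i=q(1)/(1-p_i)$.

The ratio $q/Q$ is nondecreasing, so $q(u)\le q(u)/Q(u)\le q(1)/p_i$ for $u\le1$. Under $\rho$, the variable $1-\langle a_i,\theta\rangle$ is thus nonnegative, has mean one, and has density at most $A_i/p_i$. A nonnegative variable with density at most $M$ has mean at least $1/(2M)$. Hence $p_i\le2A_i$, and (7) gives (6).

*Step 3: the risk bounds.* With one additional observation, $\mathbb E\operatorname{err}(\widehat\theta)=\mathbb E[1-Z_{[n+1]}/Z_{[n]}]$. By exchangeability and (6), this is at most $2d/(n+1)$.

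For the tail bound, fix the sample and put $\Phi(s)=\mathbb E_R\,h_R$. Differentiating this polynomial in $s$ and applying (6) to each subset $R$, we get
$$
s\,\Phi'(s)=\mathbb E_R\sum_{i\in R}\big(h_R-h_{R\setminus\{i\}}\big)=\mathbb E_R\left[h_R\sum_{i\in R}\left(1-\frac{Z_R}{Z_{R\setminus\{i\}}}\right)\right]\le2d\,\Phi(s).
$$
It follows that $h_{[n]}=\Phi(1)\le s^{-2d}\Phi(s)$, which is Lemma 4 without the factor $4^d$. With $s=1/2$, the proof of Theorem 1 now gives $\mathbb P(\operatorname{err}(\widehat\theta)\ge\varepsilon)\le4^de^{-n\varepsilon/2}$. Since $2\log4<3$, the second bound in (2) follows. ∎

## 5 Computational Aspects

The posterior of Section 2 is log-concave, so standard sampling algorithms apply (Lovász and Vempala, 2007). For a Gaussian prior and explicitly listed linear constraints, linear programming provides an interior starting point. The cost of sampling is then polynomial in the problem size and in the logarithm of the inverse empirical margin. The margin thus affects the running time but not the risk.

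Exact sampling is unnecessary: a draw within total variation distance $\gamma$ of $\rho$ satisfies the bound of Theorem 1 with probability at least $1-\delta-\gamma$. The posteriors of Section 3 are generally not log-concave, and we make no claim of efficiency for them.

## 6 Directions for Future Work

- We prove the leave-one-out inequality (6) only for halfspaces. If it holds for arbitrary convex sets, the factor $4^d$ can be removed from Lemma 4.
- Bound (5) contains $\log(4+2j/d)$, which grows with the number of training errors. We do not know for which models this factor is necessary.
- The proof of Theorem 1 uses convexity and log-concavity only through Lemma 4. It would be useful to identify nonconvex models, such as small neural networks with Gaussian weights, that satisfy a similar thinning inequality.

## References

- S. Artstein-Avidan, B. Klartag and V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 2004.
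- M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- I. Bárány, M. Katchalski and J. Pach. Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, 1982.
- B. Berndtsson. Complex integrals and Kuperberg's proof of the Bourgain–Milman theorem. *Adv. Math.*, 2021.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.
- M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
- M. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 2011.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
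- A. Colesanti. Functional inequalities related to the Rogers–Shephard inequality. *Mathematika*, 2006.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.*, 1989.
- R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
- R. Herbrich, T. Graepel and C. Campbell. Bayes point machines. *JMLR*, 2001.
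- B. Klartag and V. Milman. Geometry of log-concave functions and measures. *Geom. Dedicata*, 2005.
- A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
- K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.
- M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete Comput. Geom.*, 2016.
- M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 1991.
- P. Ruján. Playing billiards in version space. *Neural Computation*, 1997.
- H. Seung, H. Sompolinsky and N. Tishby. Statistical mechanics of learning from examples. *Phys. Rev. A*, 1992.
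- T. Watkin. Optimal learning with a neural network. *Europhys. Lett.*, 1993.
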